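\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\I}{\mathrm i}
\newcommand{\D}{\mathrm d}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}[section]

\title[Sharp tail conditions for eigenvalue algorithms]{Sharp tail conditions for the universality of eigenvalue algorithms on sample covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Deift and Trogdon proved a universal limit law for the halting times of the unshifted QR algorithm and the power and inverse power methods on sample covariance matrices whose entries have subexponential tails. We determine how far the tail hypothesis can be weakened for standardized iid entries, keeping their stopping rules, their tolerances and an aspect ratio in $(0,1)$. For the QR algorithm and the inverse power method, finite variance is enough. For the power method with a uniformly random start, the law holds if and only if $x^4\P(|V_{11}|>x)\to0$. The main step is to show that, under finite variance alone, the gaps between the smallest eigenvalues have Airy statistics and the corresponding eigenvectors are delocalized.
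\end{abstract}

\maketitle

\section{Introduction}

In this paper we determine how heavy the entries of a sample covariance matrix may be before the runtimes of three eigenvalue algorithms cease to follow their universal law. Let $V$ be an $M\times N$ matrix with independent entries of mean zero and variance one (and $\E V_{ij}^2=0$ if they are complex). Let $N/M\to d\in(0,1)$ and $H=V^*V/M$.

Deift and Trogdon \cite{DT} studied the unshifted QR algorithm, stopped when the last row deflates, together with the inverse power (IP) and power (P) methods. For tolerances $\epsilon\le N^{-5/3-\sigma/2}$, $\sigma>0$, each takes of order $N^{2/3}\log\epsilon^{-1}$ steps. After rescaling, the three halting times have the same limit, the reciprocal of the first gap of the stochastic Airy operator. The entries in \cite{DT} have subexponential tails, and \cite[Section 1.2]{DT} asks whether this can be relaxed.

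The answer separates the algorithms. Suppose that the entries are iid.
\begin{itemize}
\item For QR and IP the limit law holds with no further assumption.
\item For P, started from a uniformly random vector, it holds if and only if
\begin{equation}\label{e:four}
\lim_{x\to\infty}x^4\,\P(|V_{11}|>x)=0.
\end{equation}
\end{itemize}
For example, take normalized Student entries with three or four degrees of freedom. On the same matrix, QR and IP obey the universal law and P does not. The first statement covers entries with no moment above the second, and it covers entries for which the smallest eigenvalue is known not to have Tracy--Widom fluctuations.

\subsection{Relation to previous work}

Universal runtimes were observed numerically by Pfrang, Deift and Menon \cite{PDM}. They were proved for the Toda algorithm in \cite{DTToda} and for the present algorithms in \cite{DT}. As in those papers, we reduce the halting time to an extreme gap and to a few eigenvector projections.

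At the upper edge of the spectrum, \eqref{e:four} is the necessary and sufficient condition for the Tracy--Widom law. This is due to Lee and Yin \cite{LY} for Wigner matrices and to Ding and Yang \cite{DY} for covariance matrices. Regularly varying tails of index below four give Poisson statistics \cite{ABP}. So the threshold for P is the expected one. What has to be added is control of the eigenvectors in one direction and, for an arbitrary irregular tail, a large gap in the other.

The lower edge is the main subject of the paper. Tikhomirov \cite{Tik} proved that finite variance suffices for the smallest eigenvalue to converge. The closest work is that of Bao, Lee and Xu \cite{BLX}. They treat real, symmetric, absolutely continuous entries with a precise power tail of index $\alpha\in(2,4)$. They show that the smallest eigenvalue is Tracy--Widom after subtraction of a random shift. The shift is asymptotically Gaussian, and it dominates when $\alpha<8/3$. For symmetric power tails with $\alpha>2$ they also show that the bottom eigenvector is incompressible \cite{BLX2}. Theorem~\ref{t:edge} below gives the joint law of the lowest gaps, and bounds on the eigenvectors that are optimal up to $N^{o(1)}$. It needs no symmetry, density, power tail or $(2+\delta)$th moment. We know of no earlier result on the scale of these gaps under finite variance alone.

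Several ideas in the proof are borrowed. Keeping the large entries while exchanging the small ones for Gaussians is the strategy of \cite{Agg,ALY,BLX}. That a few large entries barely affect the smallest singular value is exploited in \cite{Tik,BLX}. The interpolation between two ensembles is that of Knowles and Yin \cite{KY}. In the appendix we use characteristics as in \cite{AH,Bou}, and a coupling of Dyson Brownian motions with a maximum principle as in \cite{BEYY,LanY,Bou}. For other edge results on matrices with a nonzero mean see \cite{DY2,HHB}.

Two choices let us reach finite variance. First, our Gaussian component carries almost all of the variance. The remainder is then small in a normalized Hilbert--Schmidt sense, and we prove estimates that do not involve its operator norm. Second, we evaluate the resolvent at a point that moves with the smallest eigenvalue, so the random shift never has to be computed.

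\subsection{Open questions}

We do not treat infinite variance or $d=1$, and we obtain no rate of convergence. It would be interesting to know for which infinite-variance laws in the Gaussian domain of attraction Theorem~\ref{t:main} survives after $H$ is renormalized.

\section{Main results}

Fix $d\in(0,1)$, and put $M=\lfloor N/d\rfloor$ and $\lambda_\pm=(1\pm\sqrt d)^2$.

\begin{definition}\label{d:scm}
A \emph{finite-variance sample covariance matrix} is $H=V^*V/M$, where $V$ is $M\times N$ with independent real ($\beta=1$) or complex ($\beta=2$) entries such that $\E V_{ij}=0$, $\E|V_{ij}|^2=1$, $\E V_{ij}^2=0$ if $\beta=2$, and
\begin{equation}\label{e:UI}
\lim_{R\to\infty}\ \sup_{N,i,j}\ \E|V_{ij}|^2\one_{|V_{ij}|>R}=0.
\end{equation}
We say that the entries are \emph{iid} if they have one law, not depending on $N$. In that case \eqref{e:UI} is automatic.
\end{definition}

This class contains the ensembles of \cite{DT}. The tolerance is restricted as in that paper.

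\begin{condition}\label{c:eps}
$\epsilon=\epsilon_N\le N^{-5/3-\sigma/2}$ for some fixed $\sigma>0$.
\end{condition}

Let $H_0=H,H_1,\dots$ be the unshifted QR iterates. For a unit vector $v$, real if $\beta=1$, let $q_t(A)=\langle A^tv,A^{t+1}v\rangle/\|A^tv\|^2$. The halting times of \cite{DT} are
\begin{align*}
\tau_{\mathrm{QR}}&=\min\Big\{t\in\mathbb Z_{\ge0}:\sum_{n<N}|[H_t]_{Nn}|^2\le\epsilon^2\Big\},\\
\tau_{\mathrm{IP}}&=\min\{t\in\mathbb Z_{\ge0}:|q_{t+1}(H^{-1})-q_t(H^{-1})|\le\epsilon^2\},\\
\tau_{\mathrm{P}}&=\min\{t\in\mathbb Z_{\ge0}:|q_{t+1}(H)-q_t(H)|\le\epsilon^2\}.
\end{align*}
We set them to $\infty$ when they are undefined. Let $\Lambda_1<\Lambda_2<\cdots$ be the eigenvalues of the stochastic Airy operator $-\partial_x^2+x+\frac2{\sqrt\beta}b'(x)$ of \cite{RRV}. Define\footnote{In \cite{DT} a factor $2^{-7/6}$ appears both in the scaling and in the definition of the limit. Our constants are fixed by \eqref{e:airy}.}
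\[
a_N^\pm=\lambda_\pm^{1/3}d^{-1/2}N^{2/3}\big(\log\epsilon^{-1}-\tfrac23\log N\big),
\]
and write $\Rightarrow$ for convergence in distribution as $N\to\infty$.

\begin{theorem}[Finite variance suffices]\label{t:main}
Let $H$ be as in Definition~\ref{d:scm}, let $v$ be independent of $H$, and assume Condition~\ref{c:eps}. Then
\[
\frac{\tau_{\mathrm{QR}}}{a_N^-}\Rightarrow\frac1{\Lambda_2-\Lambda_1},\qquad
\frac{\tau_{\mathrm{IP}}}{a_N^-}\Rightarrow\frac1{\Lambda_2-\Lambda_1}.
\]
\end{theorem}

\begin{theorem}[The threshold for the power method]\label{t:power}
In the setting of Theorem~\ref{t:main}, suppose that the entries are iid.
\begin{enumerate}
\item[(a)] If \eqref{e:four} holds, then $\tau_{\mathrm P}/a_N^+\Rightarrow1/(\Lambda_2-\Lambda_1)$.
\item[(b)] If \eqref{e:four} fails and $v$ is uniform on the sphere, then
\[
\limsup_{N\to\infty}\P(\tau_{\mathrm P}\le\log\epsilon^{-1})>0.
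\]
In particular the conclusion of {\rm(a)} is false.
\end{enumerate}
\end{theorem}

For entries that are not iid, \eqref{e:UI} cannot be replaced by Lindeberg's condition, although the latter is enough for the Marchenko--Pastur law.

\begin{proposition}\label{p:example}
There is an ensemble that satisfies all of Definition~\ref{d:scm} except \eqref{e:UI}, and satisfies $N^{-2}\sum_{ij}\E|V_{ij}|^2\one_{|V_{ij}|>c\sqrt N}\to0$ for all $c>0$, with the following property. Under Condition~\ref{c:eps} and with $v=e_N$, both $\tau_{\mathrm{QR}}$ and $\tau_{\mathrm{IP}}$ are at most $\log\epsilon^{-1}$ with probability tending to one.
\end{proposition}

Section~\ref{s:rmt} states the random matrix results, and Section~\ref{s:alg} expresses the stopping rules in spectral terms. Section~\ref{s:proofs} contains the proofs, apart from the analysis of a Gaussian model, which is in Appendix~\ref{s:gauss}.

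\section{Results from random matrix theory}\label{s:rmt}

Put $\eta=N^{-2/3}$. An event holds \emph{with overwhelming probability} if its complement has probability $O(N^{-D})$ for every $D$. We write $Y\prec Z$, or $Y=O_\prec(Z)$, if $|Y|\le N^\gamma Z$ with overwhelming probability for every $\gamma>0$.

For an $M\times N$ matrix $X$, let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $H=X^*X$, let $u_n$ be orthonormal eigenvectors, and put $w_n=|\langle v,u_n\rangle|^2$. We use two known facts about $X=V/\sqrt M$ with standard Gaussian entries. For fixed $k$,
\begin{equation}\label{e:airy}
\bigg(\frac{\lambda_n-\lambda_-}{d^{1/2}\lambda_-^{2/3}\eta}\bigg)_{n\le k}\Rightarrow(\Lambda_n)_{n\le k},\qquad
\bigg(\frac{\lambda_+-\lambda_{N+1-n}}{d^{1/2}\lambda_+^{2/3}\eta}\bigg)_{n\le k}\Rightarrow(\Lambda_n)_{n\le k},
\end{equation}
where almost surely the $\Lambda_n$ are distinct and tend to infinity \cite{FS,RRV}. By rigidity \cite{PY,BEKYY},
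\begin{equation}\label{e:wishart}
|\lambda_1-\lambda_-|+|\lambda_N-\lambda_+|\prec\eta.
\end{equation}

\begin{theorem}\label{t:edge}
Let $H$ be as in Definition~\ref{d:scm} and let $v$ be independent of $H$. Fix $k\ge2$ and $\gamma>0$. Then $\lambda_1\to\lambda_-$ in probability and
\[
\bigg(\frac{\lambda_n-\lambda_1}{d^{1/2}\lambda_-^{2/3}\eta}\bigg)_{n\le k}\Rightarrow(\Lambda_n-\Lambda_1)_{n\le k}.
\]
With probability tending to one, $\max_{n\le k}\|u_n\|_\infty^2\le N^{-1+\gamma}$ and
\begin{equation}\label{e:weights}
\sum_{n=1}^N\frac{w_n}{(1+|\lambda_n-\lambda_1|/\eta)^2}\le N^{-1+\gamma},\qquad \min_{n\le k}w_n\ge N^{-1-\gamma}.
\end{equation}
If the entries are iid and satisfy \eqref{e:four}, the same holds at the upper edge: number the eigenvalues from the top, take absolute values of the gaps, and replace $\lambda_-$ by $\lambda_+$.
\end{theorem}

The proof controls a single quantity $\Gamma(X)$, which we now define. Let $Q$ be the projection of $\mathbb C^{M+N}$ on its first $M$ coordinates and let $\mathbf u_n=(Xu_n,u_n)$. These vectors are orthogonal, $\|\mathbf u_n\|^2=1+\lambda_n$, and
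\begin{equation}\label{e:G}
G(z):=\begin{pmatrix}-I&X\\X^*&-z\end{pmatrix}^{-1}=-Q+\sum_n\frac{\mathbf u_n\mathbf u_n^*}{\lambda_n-z}.
\end{equation}
The lower right block of $G(z)$ is $(H-z)^{-1}$. With $\eta_1=\eta/\log^2N$, put
\[
\zeta=-\eta-\eta_1\log\tr e^{-H/\eta_1},\qquad K=\eta\,(\partial_zG)(\zeta)=\eta\sum_n\frac{\mathbf u_n\mathbf u_n^*}{(\lambda_n-\zeta)^2}.
\]
The point $\zeta$ is a smooth function of $X$, and
\begin{equation}\label{e:zeta}
\eta\le\lambda_1-\zeta\le\eta\,(1+1/\log N).
\end{equation}
Take $v$ deterministic and identify it with $(0,v)\in\mathbb C^{M+N}$. Let $\mathcal A$ consist of $v$ and the $M+N$ coordinate vectors, and write $G_{ab}=\langle a,Gb\rangle$. Define
\begin{equation}\label{e:Gamma}
\Gamma(X)=\max\big\{\log N,\ |\zeta|,\ |G_{ab}(\zeta)|,\ N^{1/3}K_{aa}\ :\ a,b\in\mathcal A\big\}.
\end{equation}

Let $W_t$ be an $M\times N$ matrix of independent real or complex Brownian motions with $\E|(W_t)_{ij}|^2=t/M$. The next result is proved in Appendix~\ref{s:gauss}. At the lower edge it places no bound on $\|B\|$.

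\begin{proposition}\label{p:gauss}
There is $\delta_0=\delta_0(d)>0$ with the following property. Fix $0<\delta\le\delta_0$ and $T\in[3/4,1]$. Let $X=B+W_T$, where $B$ is deterministic and its singular values $b_n$ satisfy
\begin{equation}\label{e:B}
\frac1N\sum_n\min(b_n^2,1)\le\delta.
\end{equation}
Then the following hold uniformly in $B$ and $v$, for fixed $k$ and $\gamma>0$.
\begin{enumerate}
\item[(a)] There are deterministic $E_T=T\lambda_-+O(\delta)$ and $c_B=T+O(\delta)$ such that $|\lambda_1-E_T|\prec\eta$ and
$\big((\lambda_n-\lambda_1)/(c_Bd^{1/2}\lambda_-^{2/3}\eta)\big)_{n\le k}\Rightarrow(\Lambda_n-\Lambda_1)_{n\le k}$.
The constants in $O(\delta)$ depend only on $d$.
\item[(b)] $\Gamma(X)\prec1$.
\item[(c)] If $\|Bv\|\le\log N$, then $\P(\min_{n\le k}w_n<N^{-1-\gamma})\to0$.
\end{enumerate}
If $\|B\|^2\le\delta$, the same holds at the upper edge, with $\zeta=\eta+\eta_1\log\tr e^{H/\eta_1}$.
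\end{proposition}

\section{Fundamentals of the algorithms}\label{s:alg}

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $H^{-1}$ for QR and IP, and of $H$ for P. Number the weights $w_n$ accordingly, and take $v=e_N$ for QR. Put
\[
r_n=\mu_n/\mu_1,\qquad \pi_n=\pi_n(t)=\frac{w_nr_n^{2t}}{\sum_kw_kr_k^{2t}}.
\]
Let $\mathcal E(t)$ be the quantity that the stopping rule compares with $\epsilon^2$. For QR, the derivation in \cite[Section 5.2]{DT} gives $\mathcal E(t)=\sum\pi_n\lambda_n^2-(\sum\pi_n\lambda_n)^2$. For IP and P we have $q_t=\sum\pi_n\mu_n$, and therefore
\[
\mathcal E(t)=\frac{\sum_{n<k}\pi_n\pi_k(\mu_n-\mu_k)^2(\mu_n+\mu_k)}{\sum_n\pi_n\mu_n^2}.
\]

\begin{lemma}\label{l:E}
Let $\nu=\mu_1^{-2}$ for QR and $\nu=\mu_1$ for IP and P. If $w_1>0$, then
\[
\nu\,\frac{w_1w_2\,r_2^{2t}(1-r_2)^2}{(\sum_nw_nr_n^{2t})^2}\le\mathcal E(t)\le2\nu\sum_{n\ge2}\frac{w_n}{w_1}r_n^{2t-2}(1-r_n)^2,
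\]
for $t\ge0$ on the left and $t\ge1$ on the right.
\end{lemma}

\begin{proof}
The variance in the QR formula is $\sum_{n<k}\pi_n\pi_k(\lambda_n-\lambda_k)^2$. In both cases the pair $(1,2)$ gives the lower bound. For the upper bound, a variance is at most the mean square distance from $\lambda_1$, respectively $\mu_1$. For IP and P we also use $\mu_n+\mu_k\le2\mu_1$ and $\sum\pi_n\mu_n^2\ge\pi_1\mu_1^2$.
\end{proof}

\section{Proofs of the main theorems}\label{s:proofs}

All estimates are uniform in deterministic $v$, so an independent random $v$ is handled by conditioning. We regard the entries as vectors in $\mathbb R^\beta$, with covariance $I/\beta$.

\subsection{Technical lemmas}

Fix a small $\vartheta>0$ and put $T=1-\vartheta$. Constants $C$ in this and the next subsection may depend on $\vartheta$ and on the rate in \eqref{e:UI}.

\begin{lemma}\label{l:split}
Using auxiliary randomness, each entry can be written $V=V^\sharp+V^\flat$, where both terms are centered, at most one is nonzero, $|V^\sharp|\le C$ and $\E|V^\flat|^2\le\vartheta/4$. There is a centered $V^\circ$ with $|V^\circ|\le C$ such that $Z=\sqrt T\xi+V^\circ$, with $\xi$ an independent standard Gaussian, has the same moments as $V^\sharp$ up to order three.
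\end{lemma}

\begin{proof}
By \eqref{e:UI}, $\E|e\cdot V|$ is bounded below over unit vectors $e\in\mathbb R^\beta$. Since $V$ is centered, there are $R_0,c>0$ with $\E(e\cdot V)_+\one_{|V|\le R_0}\ge2c$ for all such $e$. Hence the convex set $\{\E\chi_0(V)V:0\le\chi_0\le\one_{|V|\le R_0}\}$ contains the ball of radius $c$.

Take $R$ large and $p=1/(cR)$. As $|\E V\one_{|V|\le R}|\le1/R$, we can choose $\chi_0$ so that $\chi=(1-p)\one_{|V|\le R}+p\chi_0$ satisfies $\E\chi(V)V=0$. Let $V^\sharp=V$ with conditional probability $\chi(V)$, and $V^\sharp=0$ otherwise. Then $\E|V^\flat|^2\le p+\E|V|^2\one_{|V|>R}\le\vartheta/4$ for large $R$.

The variable $V^\circ$ must have the third moments of $V^\sharp$, and covariance $\vartheta I/\beta-\operatorname{Cov}V^\flat\ge\vartheta I/4$. A centered two-point variable can have any positive variance and any third moment. Add independent ones of small fixed variance, along finitely many directions whose cubes span the symmetric $3$-tensors, to match the third moments. Supply the remaining covariance by symmetric two-point variables along its principal axes.
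\end{proof}

Do this independently for all entries, with the $Z_{ij}$ independent of the $(V_{ij}^\sharp,V_{ij}^\flat)$. Put
\[
X=\frac V{\sqrt M},\qquad \widetilde X=\frac{V^\flat+Z}{\sqrt M}=B+W_T,\qquad B=\frac{V^\flat+V^\circ}{\sqrt M}.
\]
The matrix $B$ is independent of $W_T$. Its entries are independent and centered, with variance $\vartheta/M$. So $\E\|Bv\|^2=\vartheta$, and the left side of \eqref{e:B} has mean at most $\vartheta$. By interlacing, changing one row of $B$ changes that side by at most $2/N$. The bounded differences inequality shows that \eqref{e:B} holds with $\delta=2\vartheta$ with overwhelming probability. Thus Proposition~\ref{p:gauss} applies to $\widetilde X$, conditionally on $B$.

Let $L=N^{0.49}$ and $\mathcal B=\{(i,j):|V_{ij}|>L\}$. Let $\mathcal F$ be generated by $\mathcal B$ and the entries of $V$ indexed by it. Let $\Omega\in\mathcal F$ be the event that no row or column contains more than $N^{0.03}$ elements of $\mathcal B$. Since $\P(|V_{ij}|>L)\le N^{-0.98}$, it has overwhelming probability. Put
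\[
S_{ij}=N^{-1}\ \text{ for }(i,j)\in\mathcal B,\qquad S_{ij}=N^{-1.98}\ \text{ otherwise}.
\]
On $\Omega$, all row and column sums of $S$ are at most $CN^{-0.97}$.

For $0\le\theta\le1$, form $X^\theta$ by taking each entry independently from $X$ with probability $\theta$, and from $\widetilde X$ otherwise. Write $\partial^k$ for any partial derivative of order $k$ in the real coordinates of the $(i,j)$ entry. Let $\mathcal D_{ij}F(X)$ be the supremum of $|\partial^kF|$, $1\le k\le4$, over all matrices obtained from $X$ by moving that entry by at most $4N^{-0.01}$.

\begin{lemma}\label{l:swap}
Let $F$ be smooth and bounded, with derivatives up to order four bounded by a power of $N$. For every $D$,
\[
\Big|\frac{\D}{\D\theta}\E[F(X^\theta)\mid\mathcal F]\Big|\le C\,\E\Big[\sum_{ij}S_{ij}\,\mathcal D_{ij}F(X^\theta)\ \Big|\ \mathcal F\Big]+O(N^{-D}).
\]
\end{lemma}

\begin{proof}
Given $\mathcal F$, the pairs $(X_{ij},\widetilde X_{ij})$ are independent. Fix $(i,j)$ and all other entries of $X^\theta$, and drop the subscripts. Let $f(x)$ be the value of $F$ when this entry is $x/\sqrt M$. The derivative in $\theta$ is the sum over $(i,j)$ of the conditional expectations of $f(V)-f(V^\flat+Z)$.

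Let $f_k$ bound the $k$th derivatives of $f$ on the ball of radius $2L$, centered at $V$ if $(i,j)\in\mathcal B$ and at $0$ otherwise. The event $|Z|>L$ contributes $O(N^{-D})$ to every Taylor remainder below, and we omit such terms. Outside this event $f_k\le M^{-k/2}\mathcal D_{ij}F(X^\theta)$.

If $(i,j)\in\mathcal B$, then $V=V^\flat$ and the expectation is $O(f_2)$, as required.

Otherwise we are conditioning on the event $U=\{|V|\le L\}$, which has probability at least $1/2$. Let $\mathcal L=\frac12\E(Z\cdot\nabla)^2+\frac16\E(Z\cdot\nabla)^3$. We have $f(V)-f(V^\flat)=f(V^\sharp)-f(0)$, and this vanishes off $U$. By Lemma~\ref{l:split},
\begin{align*}
\E\,[f(V)-f(V^\flat)]\one_U&=\mathcal Lf(0)+O(f_4),\\
\E\,[f(V^\flat+Z)-f(V^\flat)]\one_U&=\E\,\mathcal Lf(V^\flat)\one_U+O(f_4).
\end{align*}
In $\mathcal Lf(V^\flat)$, expand the second derivatives about $0$ to first order, and the third derivatives to order zero. The remainder is $O\big((|V^\flat|+|V^\flat|^2)f_4\big)$, so only two moments of $V^\flat$ enter. Since $\P(U^c)\le L^{-2}$ and $|\E V^\flat\one_U|\le L^{-1}$, the two lines differ by
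\[
O(L^{-2}f_2+L^{-1}f_3+f_4).
\]
Finally, $L^{-2}M^{-1}+L^{-1}M^{-3/2}+M^{-2}\le3N^{-1.98}$.
\end{proof}

The next lemma is deterministic. As indices of $G$, let $i$ and $j$ stand for the coordinate vectors of row $i$ and column $j$ of $X$. For $a\in\mathcal A$ and $f\in C_c^\infty(\mathbb R)$ put
\begin{gather*}
\rho_a=\rho_a(i,j)=|G_{ai}(\zeta)|+|G_{aj}(\zeta)|+N^{-1/3},\\
Y_f=\sum_nf\Big(\frac{\lambda_n-\zeta}\eta\Big),\qquad Y_f^v=N\sum_nw_nf\Big(\frac{\lambda_n-\zeta}\eta\Big).
\end{gather*}

\begin{lemma}\label{l:der}
There is an absolute constant $C_*$ such that, for every matrix $X$, all $a,b\in\mathcal A$ and $1\le k\le4$,
\begin{equation}\label{e:der}
\begin{split}
|\partial^k[G_{ab}(\zeta)]|+N^{1/3}|\partial^kK_{aa}|&\le C\,\Gamma^{C_*}\rho_a,\\
|\partial^k\zeta|+|\partial^kY_f|+|\partial^kY^v_f|&\le C_f\,\Gamma^{C_*}\rho_v.
\end{split}
\end{equation}
Here the derivatives also act on $\zeta=\zeta(X)$. Moreover, on $\Omega$,
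\begin{equation}\label{e:ward}
\sum_{ij}S_{ij}\,\rho_a(i,j)\le C\,\Gamma N^{-0.3}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{e:G} and $1+\lambda_n=(\lambda_n-\zeta)+(1+\zeta)$,
\[
\|G(\zeta)a\|^2\le2+2\,(G(\zeta)+Q)_{aa}+2(1+\zeta)K_{aa}/\eta\le C\Gamma^2N^{1/3}.
\]
So $\|G(\zeta)a\|_1\le C\Gamma N^{2/3}$. The bound on the row and column sums of $S$ gives \eqref{e:ward}.

Put $J=J(z)=1+|z-\zeta|/\eta+\max_n|\lambda_n-\zeta|/|\lambda_n-z|$. By \eqref{e:G} and Cauchy--Schwarz,
\begin{equation}\label{e:E1}
|G_{ab}(z)-G_{ab}(\zeta)|\le J^2\sqrt{K_{aa}K_{bb}}\le J^2\Gamma N^{-1/3}.
\end{equation}
Let $G^{(k)}(z)$ denote $\partial^kG(z)$ with $z$ held fixed. Then $G^{(k)}_{ab}$ is a bounded linear combination of products $G_{a\bullet}G_{\bullet\bullet}\cdots G_{\bullet b}$ of $k+1$ factors, with each $\bullet\in\{i,j\}$. In particular $|G^{(k)}_{ab}(\zeta)|\le C\Gamma^4\rho_a$. Replace $z$ by $\zeta$ in one factor at a time. At least one of the two end factors is not the one being replaced, so
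\begin{equation}\label{e:E2}
|G^{(k)}_{ab}(z)-G^{(k)}_{ab}(\zeta)|\le C(J\Gamma)^{10}N^{-1/3}(\rho_a+\rho_b).
\end{equation}
When $b$ runs over the last $N$ coordinate vectors, both $\sum_b|G_{b\bullet}(z)|^2$ and $\sum_b|G_{\bullet b}(z)|^2$ are at most $J^2K_{\bullet\bullet}/\eta$. Hence, with $z$ fixed,
\begin{equation}\label{e:E3}
|\partial^k\tr(H-z)^{-1}|\le C(J\Gamma)^{10}N^{-1/3}/\eta.
\end{equation}

\emph{The point $\zeta$.} Freeze $\ell=\zeta+\eta$ at the given matrix, so that $\tr e^{-(H-\ell)/\eta_1}=1$ there. Write this trace as a Cauchy integral over the rays $z=\ell-\eta_1+re^{\pm\I\pi/4}$, $r\ge0$. On them $J\le C(\log^2N+r/\eta)$, and the exponential is $O(e^{-r/(2\eta_1)})$. By \eqref{e:E3}, the derivatives of the trace are $O(\Gamma^{30}N^{-1/3})$. Taking the logarithm,
\begin{equation}\label{e:E4}
|\partial^k\zeta|/\eta\le C\,\Gamma^{120}N^{-1/3}.
\end{equation}

\emph{The entries of $G$ and $K$.} On $|z-\zeta|\le\eta/2$ we have $J\le4$. For $1\le l\le5$, Cauchy's estimate applied to \eqref{e:E1} and \eqref{e:E2} gives
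\[
|(\eta\partial_z)^lG_{ab}(\zeta)|\le C\Gamma N^{-1/3},\qquad|(\eta\partial_z)^lG^{(k)}_{ab}(\zeta)|\le C\Gamma^{10}N^{-1/3}(\rho_a+\rho_b).
\]
The first line of \eqref{e:der} follows from the chain rule, \eqref{e:E4} and $N^{-1/3}\le\rho_a\le3\Gamma$.

\emph{The statistics $Y_f$ and $Y_f^v$.} Take a compactly supported extension $\tilde f$ of $f$ to $\mathbb C$ with $|\bar\partial\tilde f(\omega)|\le C_f|\Im\omega|^{10}$. The Helffer--Sj\"ostrand formula reads
\[
f\Big(\frac{H-\zeta}\eta\Big)=\frac\eta\pi\int_{\mathbb C}\bar\partial\tilde f(\omega)\,(H-\zeta-\eta\omega)^{-1}\,\D^2\omega,
\]
and $J(\zeta+\eta\omega)\le C_f/|\Im\omega|$ on the support. First hold $\zeta$ fixed. Then \eqref{e:E3} bounds $\partial^kY_f$ by $C_f\Gamma^{10}N^{-1/3}$. For $Y_f^v$ we may subtract the constant $G^{(k)}_{vv}(\zeta)$ under the integral, because $\int\bar\partial\tilde f=0$. Then \eqref{e:E2} gives the bound $C_fN\eta\,\Gamma^{10}N^{-1/3}\rho_v=C_f\Gamma^{10}\rho_v$.

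Derivatives in $\zeta/\eta$ only replace $f$ by its derivatives. Also $|Y_f^v|\le C_fN\eta K_{vv}\le C_f\Gamma$, and averaging this over the last $N$ coordinate vectors gives $|Y_f|\le C_f\Gamma$. The chain rule and \eqref{e:E4} finish the proof.
\end{proof}

\subsection{Main estimates at the lower edge}\label{s:lower}

\begin{proposition}\label{p:Gamma}
$\Gamma(X^\theta)\prec1$, uniformly in $\theta\in[0,1]$.
\end{proposition}

\begin{proof}
Let $(g_\alpha)$ list the $O(N^2)$ smooth functions $\log N$, $\zeta$, $G_{ab}(\zeta)$, $N^{1/3}K_{aa}$. By \eqref{e:der}, $|\partial^kg_\alpha|\le C\Gamma^{C_*}\rho_{a(\alpha)}$ for some $a(\alpha)\in\mathcal A$ that does not depend on $(i,j)$. Fix a small $\gamma>0$ and an integer $p\ge2/\gamma$. Then $\Gamma_p=(\sum_\alpha|g_\alpha|^{2p})^{1/2p}$ satisfies $\Gamma\le\Gamma_p\le CN^{\gamma/2}\Gamma$. For $N^\gamma\le A\le N^{2\gamma}$ let
\[
F_A=\varphi\big(\Gamma_p^{2p}/A^{2p}\big),
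\]
where $\varphi$ is smooth and nondecreasing, vanishes on $[0,1]$ and equals $1$ on $[2,\infty)$.

Consider the ball of matrices in the definition of $\mathcal D_{ij}$, and suppose that $\Gamma_p\le2A$ at one of its points. For small $\gamma$ we have $A^{C_*+1}N^{-0.01}\to0$. Integrate \eqref{e:der} with $k=1$ along segments, for as long as $\Gamma\le3A$. This shows that $\Gamma\le3A$ on the whole ball, that each $g_\alpha$ varies by at most $1$, and that each $\rho_a$ varies by at most a factor $2$. In particular $\Gamma_p$ varies by at most $CN^{\gamma/2}\le A/2$.

The derivatives of $F_A$ vanish unless $A\le\Gamma_p\le2A$. The chain rule therefore gives
\[
\mathcal D_{ij}F_A\le C_pA^{C'}\,\one_{A/2\le\Gamma_p\le3A}\sum_\alpha\frac{(1+|g_\alpha|)^{2p}}{A^{2p}}\,\rho_{a(\alpha)}(i,j),
\]
where the right side is evaluated at the center of the ball and the exponent $C'$ is absolute. When $\Gamma_p\le3A$, the coefficients in the sum add up to at most $C_p$. By \eqref{e:ward}, for small $\gamma$ and on $\Omega$,
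\begin{equation}\label{e:small}
\sum_{ij}S_{ij}\,\mathcal D_{ij}F_A\le N^{-1/4}\,\one_{\Gamma_p\ge A/2}.
\end{equation}

Let $\Pi(A)=\sup_\theta\P(\Gamma_p(X^\theta)\ge A,\ \Omega)$. Proposition~\ref{p:gauss}(b) gives $\E F_A(X^0)\one_\Omega=O(N^{-D})$. Lemma~\ref{l:swap} and \eqref{e:small} then give
\[
\Pi(2A)\le CN^{-1/4}\,\Pi(A/2)+O(N^{-D}).
\]
Iterating $4D$ times yields $\Pi(4^{4D}N^\gamma)=O(N^{-D})$ for every integer $D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:edge} at the lower edge]
Let $0\le f\in C_c^\infty(\mathbb R)$, and let $\psi:\mathbb R^3\to\mathbb R$ be smooth and bounded with bounded derivatives. We may assume that $\gamma$ is small. Put $\Psi=\psi(\zeta,Y_f,N^\gamma Y_f^v)$ and $F=\Psi\,(1-F_A)$ with $A=N^\gamma$.

The function $F$ vanishes where $\Gamma_p\ge2A$. So the argument for \eqref{e:small}, with the second line of \eqref{e:der}, gives $\sum S_{ij}\mathcal D_{ij}F\le N^{-1/4}$ on $\Omega$. By Proposition~\ref{p:Gamma}, $F_A$ vanishes at $X$ and at $\widetilde X$ with overwhelming probability. Lemma~\ref{l:swap} now shows that, for every small fixed $\vartheta$,
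\begin{equation}\label{e:compare}
\E\Psi(X)-\E\Psi(\widetilde X)\to0.
\end{equation}

The law of $X$ does not depend on $\vartheta$. We may therefore use Proposition~\ref{p:gauss}(a), let $N\to\infty$, and then let $\vartheta\to0$. Functions of $\zeta$ give $\lambda_1\to\lambda_-$ in probability. Functions of $Y_f$ give convergence of the Laplace functionals of the point process $\{(\lambda_n-\zeta)/\eta\}$ to those of $\{1+d^{1/2}\lambda_-^{2/3}(\Lambda_n-\Lambda_1)\}$. These processes live on $[1,\infty)$ and the limit has infinitely many points. So the first $k$ points converge jointly, which is the statement about gaps.

By \eqref{e:zeta}, the sum in \eqref{e:weights} is at most $4\eta K_{vv}\le4\Gamma/N$. The same bound holds simultaneously for all coordinate vectors in place of $v$. This proves the upper bounds on the eigenvectors.

For the lower bound, parts (a) and (c) of Proposition~\ref{p:gauss} show that $\P(Y_f\ge1/2,\ N^\gamma Y_f^v\le2)\to0$ for $\widetilde X$. By \eqref{e:compare},
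\[
\P(Y_f\ge1,\ N^\gamma Y_f^v\le1)\to0\qquad\text{for }X.
\]
The limiting points are distinct. Hence, for fixed $n$, there is a finite family of functions $f$ with the following property: with limiting probability as close to one as we wish, some member equals $1$ at the $n$th point and vanishes at all the others. For that member $Y_f=1$ and $Y_f^v=Nw_n$. Thus $\P(w_n<N^{-1-\gamma})\to0$.
\end{proof}

\subsection{Main estimates at the upper edge}

\begin{proof}[Proof of Theorem~\ref{t:edge} at the upper edge]
Under \eqref{e:four}, $\max|V_{ij}|/\sqrt N\to0$ in probability. The probability that some row or column contains two elements of $\mathcal B$ is $O(N^3L^{-8})=o(1)$. So there is an event $\Omega'\subset\Omega$ in $\mathcal F$, of probability tending to one, on which the matrix $(V_{ij}\one_{|V_{ij}|>L})$ has norm at most $\sqrt{\vartheta M}$.

The rest of $\sqrt MB$ has independent entries bounded by $2L$, with variance at most $\vartheta$ and mean $O(L^{-3})$. Its mean has norm $o(1)$. An $M\times N$ matrix $Y$ with independent centered entries, bounded by $b$ and of variance at most $\vartheta$, satisfies
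\[
\P\big(\|Y\|\ge C\sqrt{\vartheta M}+x\big)\le CMe^{-cx^2/b^2}
\]
with absolute constants \cite[Corollary 3.12, Remark 3.13]{BvH}. Hence $\|B\|^2\le C\vartheta$ on $\Omega'$, with $C$ absolute, outside an event of probability $O(N^{-D})$. The last assertion of Proposition~\ref{p:gauss} therefore applies.

Define $\zeta$ as in that assertion, and use $f((\zeta-\lambda_n)/\eta)$ in $Y_f$ and $Y_f^v$. Lemma~\ref{l:der} holds with the rays reflected. Section~\ref{s:lower} then applies with $\Omega'$ in place of $\Omega$, all statements being restricted to $\Omega'$.
\end{proof}

\subsection{The halting times}

\begin{proof}[Proof of Theorems~\ref{t:main} and \ref{t:power}(a)]
Use the notation of Section~\ref{s:alg} at the appropriate edge. Put $t_1=N^{2/3}$ and fix a small $\gamma>0$. By Theorem~\ref{t:edge}, $\nu$ converges in probability to a positive constant, and
\begin{equation}\label{e:ratio}
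\lambda_\pm^{1/3}d^{-1/2}N^{2/3}\log r_2^{-1}\Rightarrow\Lambda_2-\Lambda_1.
\end{equation}
With probability tending to one, $r_n\le(1+c|\lambda_n-\lambda_1|)^{-1}$ for all $n$. Also $(1+x)^{-t_1}\le(1+t_1x/2)^{-2}$ for $x\ge0$. By \eqref{e:weights} and \eqref{e:ratio} we may therefore assume
\[
\sum_nw_nr_n^{t_1}\le N^{-1+\gamma},\quad w_1,w_2\ge N^{-1-\gamma},\quad1-r_2\ge N^{-\gamma}\eta,\quad r_2^{-t_1-1}\le N^\gamma.
\]

For $t\le2t_1$, Lemma~\ref{l:E} and $\sum w_n=1$ give $\mathcal E(t)\ge N^{-10/3-C\gamma}$. This exceeds $\epsilon^2$ when $C\gamma<\sigma$, so the algorithm has not yet stopped. For $t\ge2t_1$, use Lemma~\ref{l:E} and $r^{t_1}(1-r)^2\le C\eta^2$ on $[0,1]$ to get
\[
N^{-C\gamma}\eta^2r_2^{2t}\le\mathcal E(t)\le N^{C\gamma}\eta^2r_2^{2t}.
\]
Consequently the halting time $\tau$ satisfies
\[
\tau\log r_2^{-1}=\log\epsilon^{-1}-\tfrac23\log N+O(\gamma\log N).
\]
The main term is at least $\log N$, and $\gamma$ is arbitrary. The claim follows from \eqref{e:ratio}.
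\end{proof}

\subsection{Failure of universality}

\begin{proof}[Proof of Theorem~\ref{t:power}(b)]
We find dimensions in which one entry dominates the rest of the matrix. Let $\phi(x)=\P(|V_{11}|>x)$, and take $x_k\to\infty$ with $x_k^4\phi(x_k)\ge c>0$. Choose $x\le x_k$ at which $y^5\phi(y)$ is at least half its supremum over $[0,x_k]$. Then $x\to\infty$ with $k$, and
\[
x^4\phi(x)\ge c/2,\qquad\phi(y)\le2(x/y)^5\phi(x)\quad\text{for }y\le x.
\]
Fix a small $a>0$ and let $N=\lceil(a/\phi(x))^{1/2}\rceil$. Then $N\to\infty$ and $N\le Ca^{1/2}x^2$. Constants in this proof do not depend on $a$.

Let $\widehat V_{ij}=V_{ij}\one_{|V_{ij}|\le x}$. Integrating the bound on $\phi$ gives $\E|\widehat V_{11}|^q\le Cax^q/N^2$ for $q=6,12$. By Cauchy--Schwarz, $\E|\widehat V_{11}|^4\le Cx^3/N$. The squared norm of a row or column of $\widehat V$ has mean at most $M$. By Rosenthal's inequality, its sixth central moment is at most $C(x^9+ax^{12}/N)$. Summing over rows and columns, we find that the largest of their norms has expectation at most $Ca^{1/12}x$ for large $k$.

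Seginer's theorem \cite{Seg} bounds the expected norm of a matrix with iid centered entries by an absolute constant times the expected largest row or column norm. For $\beta=2$ we apply it to the real and imaginary parts. Since $\|\E\widehat V\|\le M\sqrt{\phi(x)}\le C$, we get $\E\|\widehat V\|\le Ca^{1/12}x$. Also $\P(V\ne\widehat V)\le Ca$. So for small $a$, $\P(\|V\|\le x/10)\ge1/2$.

Let $V^{ij}$ be $V$ with its $(i,j)$ entry set to zero, so that $\|V^{ij}\|\le2\|V\|$. The events
\[
\{|V_{ij}|>x,\ \|V^{ij}\|\le x/5\}
\]
are disjoint. By independence each has probability at least $\phi(x)/2$, so their union has probability at least $a/2$. On the union, the largest singular value of $V$ exceeds $x$ and the next is at most $x/5$. Thus $r_2\le1/25$.

With probability tending to one, $\mu_1\le\tr H\le N^2$ and, because $v$ is uniform, $w_1\ge N^{-2}$. Lemma~\ref{l:E} then gives $\mathcal E(t)\le2N^425^{2-2t}$. As $\log N\le\frac35\log\epsilon^{-1}$, this is below $\epsilon^2$ at $t=\lfloor\log\epsilon^{-1}\rfloor$ for large $N$. Since $\log\epsilon^{-1}=o(a_N^+)$ and the limit in (a) is almost surely positive, (a) fails.
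\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:example}]
Let the first $N-1$ columns be standard Gaussian. With $s^2=\lambda_-/30$, let
\[
V_{iN}=s\,\xi_i+\sqrt{1-s^2}\,N\chi_i\xi_i',
\]
where $\xi_i,\xi_i'$ are standard Gaussian, $\chi_i$ is Bernoulli with mean $N^{-2}$, and all are independent. The stated hypotheses hold. With probability tending to one, all $\chi_i$ vanish. Then $s^2\lambda_-/2\le\lambda_1\le H_{NN}=s^2+o(1)$, while $\lambda_2\ge\lambda_--o(1)$ by interlacing. Hence $r_2\le1/25$ and $w_1\ge1-H_{NN}/\lambda_2\ge1/2$. Lemma~\ref{l:E} gives $\mathcal E(t)\le C\,25^{-2t}$.
\end{proof}

\appendix

\section{Gaussian matrices with an unbounded mean}\label{s:gauss}

We prove Proposition~\ref{p:gauss}. In this appendix $d$ means $N/M$, which changes $\lambda_\pm$ by $O(1/N)$. The constants $c$, $C$, $c_0,\dots,c_3$ depend only on $d$, and $\delta_0$ is chosen last.

Let $s_1(t)\le\dots\le s_N(t)$ be the singular values of $B+W_t$, and $\lambda_n=s_n^2$. For $t>0$ they are distinct and positive, and for independent standard Brownian motions $\mathsf b_n$,
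\begin{equation}\label{e:sde}
\D s_n=\frac{\D\mathsf b_n}{\sqrt{\beta M}}+\frac1{2M}\bigg[\frac{M-N+1-\frac1\beta}{s_n}+\sum_{k\ne n}\Big(\frac1{s_n-s_k}+\frac1{s_n+s_k}\Big)\bigg]\D t.
\end{equation}
From distinct positive data this system has a unique strong solution \cite{Bru,KO}. Bounds that hold with overwhelming probability are made uniform in $t$ and $z$ by a net and the modulus of continuity of $W_t$.

We begin with a crude bound. By \eqref{e:B}, at most $\delta^{1/2}N$ of the $b_n$ exceed $\delta^{1/4}$. Let $P$ project onto the orthogonal complement of the corresponding left singular vectors. Then $s_1(t)\ge s_{\min}(PW_t)-\delta^{1/4}$, and $PW_t$ is a Gaussian matrix with at least $M-\delta^{1/2}N$ rows. By \eqref{e:wishart}, with overwhelming probability
\begin{equation}\label{e:crude}
s_1(t)\ge\sqrt{t\lambda_-}-C\delta^{1/4},\qquad0\le t\le2.
\end{equation}

\subsection{The deterministic flow}

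The following parametrizes the equation of Dozier and Silverstein \cite{DS}. Put
\[
m_0(\omega)=\frac1M\sum_n\frac1{b_n^2-\omega},\qquad\Phi_t(\omega)=\omega(1-tm_0(\omega))^2+(1-d)\,t\,(1-tm_0(\omega)).
\]
By \eqref{e:B}, $m_0(\omega)=-d/\omega+O(\delta)$ on compact subsets of $\mathbb C\setminus[0,\infty)$. For $B=0$ we have $\Phi_t(\omega)=\omega+t(1+d)+t^2d/\omega$. This has a nondegenerate local maximum at $-t\sqrt d$, with value $t\lambda_-$. The critical point is negative, and this is why large $b_n$ do no harm.

For $t\in[1/2,2]$ and small $\delta$, it follows that $\Phi_t$ has a nondegenerate local maximum near $-t\sqrt d$, with value $E_t=t\lambda_-+O(\delta)$. For $|z-E_t|\le c_0$, $\Im z\ge0$, let $\omega_t(z)$ be the local inverse of $\Phi_t$ that preserves the upper half-plane. Define $m_t(z)=m_0/(1-tm_0)$, evaluated at $\omega_t(z)$. This is a real power series in $\sqrt{E_t-z}$:
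\begin{equation}\label{e:sqrt}
m_t(z)=m_t(E_t)-A_t\sqrt{E_t-z}+\cdots,\qquad\Im m_t(z)\asymp|\Im\sqrt{E_t-z}|.
\end{equation}
The numbers $A_t>0$ and $m_t(E_t)$ are uniformly Lipschitz in $t$, and are within $O(\delta)$ of their values for $B=0$.

For fixed $\omega$, differentiation shows that $z_r=\Phi_r(\omega)$ and $\mathsf m_r=m_0(\omega)/(1-rm_0(\omega))$ solve
\begin{equation}\label{e:char}
\dot z_r=1-d-2z_r\mathsf m_r,\qquad\dot{\mathsf m}_r=\mathsf m_r^2.
\end{equation}
Since $E_t$ is a critical value, $\dot E_t=1-d-2E_tm_t(E_t)$.

\subsection{Local law and rigidity}

Let $m_t^N(z)=M^{-1}\sum_n(\lambda_n(t)-z)^{-1}$.

\begin{lemma}\label{l:local}
Fix $\gamma>0$. Uniformly for $t\in[1/2,2]$ and $|z-E_t|\le c_0$ with $y=\Im z>0$ and $Ny\Im m_t(z)\ge N^{2\gamma}$,
\[
|m_t^N(z)-m_t(z)|\prec\frac1{Ny}.
\]
\end{lemma}

\begin{proof}
Take $\omega=\omega_t(z)$ in \eqref{e:char} and let $\Delta_r=m_r^N(z_r)-\mathsf m_r$, so that $\Delta_0=0$. By \eqref{e:sde} and It\^o's formula, the drift of $m^N_r(z)$ is $\partial_z[z(m^N_r)^2]-(1-d)\partial_zm^N_r$ plus an error $\mathsf e_r$. Hence
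\[
\D\Delta_r=\mathsf a_r\Delta_r\,\D r+\mathsf e_r\,\D r+\D\mathcal M_r,\qquad\mathsf a_r=m_r^N(z_r)+\mathsf m_r+2z_r\,\partial_zm_r^N(z_r),
\]
where $\mathcal M$ is a martingale and
\[
|\mathsf e_r|\le\frac C{N^2}\sum_n\frac{1+|\lambda_n-z_r|}{|\lambda_n-z_r|^3},\qquad\frac{\D\langle\mathcal M\rangle_r}{\D r}\le\frac C{N^3}\sum_n\frac{1+|\lambda_n-z_r|}{|\lambda_n-z_r|^4}.
\]

The formula for $B=0$ gives $z_r=r\lambda_--\sqrt d\,(t-r)^2/t+O(\sqrt{c_0}+\delta)$. Choose $c_1$ small, and then $c_0$ and $\delta$ small. Then $\Re z_r\ge c$ on $[t-c_1,t]$. On $[0,t-c_1]$, the point $z_r$ stays a fixed distance from the spectrum as long as \eqref{e:crude} holds. There $\mathsf a_r=O(1)$, so Gronwall's inequality gives $\Delta_{t-c_1}\prec1/N$.

On $[t-c_1,t]$ put $y_r=\Im z_r$ and $q=\Im m_t(z)$. Since $|1-rm_0(\omega)|\asymp1$, we have $\Im\mathsf m_r\asymp q$. From $\dot y_r=-2\Re z_r\Im\mathsf m_r+O(y_r)$ we get $y_r\asymp y+(t-r)q$.

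Stop the process when $|\Delta_r|=N^\gamma/(Ny_r)$. Until then $\Im m_r^N(z_r)\le(1+CN^{-\gamma})\Im\mathsf m_r$. Using $|\partial_zm^N_r|\le\Im m^N_r/y_r$ and $|z_r|\le\Re z_r+y_r$, we find
\[
|\mathsf a_r|\le C-(1+CN^{-\gamma})\frac{\dot y_r}{y_r},\qquad|\mathsf e_r|\le\frac{Cq}{Ny_r^2},\qquad\frac{\D\langle\mathcal M\rangle_r}{\D r}\le\frac{Cq}{N^2y_r^3}.
\]
Thus $\exp\int_r^{r'}|\mathsf a|\le Cy_r/y_{r'}$ and $\int|\mathsf a|\le C\log N$. By Burkholder's inequality on dyadic ranges of $y_r$,
\[
\mathcal R_r:=\Delta_{t-c_1}+\int_{t-c_1}^r(\mathsf e_u\,\D u+\D\mathcal M_u)\prec\frac1{Ny_r}.
\]
Gronwall's inequality now gives
\[
|\Delta_{r'}|\le|\mathcal R_{r'}|+C\int_{t-c_1}^{r'}|\mathsf a_r|\,|\mathcal R_r|\,\frac{y_r}{y_{r'}}\,\D r\prec\frac1{Ny_{r'}}.
\]
So with overwhelming probability the process is not stopped, and the bound holds at $r'=t$.
\end{proof}

Put $e(t)=\sqrt{E_t}$, $\kappa_k=(k/N)^{2/3}$ and $\alpha(t)=\frac1{2e(t)}\big(\frac{3\pi d}{2A_t}\big)^{2/3}$.

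\begin{lemma}\label{l:rigid}
Uniformly for $t\in[1/2,2]$ and $N^{1/5}\le k\le c_2N$,
\[
s_k(t)-e(t)=\alpha(t)\kappa_k+O(\kappa_k^2)+O_\prec(N^{-1}\kappa_k^{-1/2}).
\]
\end{lemma}

\begin{proof}
Let $E\in[E_t,E_t+c_0/2]$, and choose $y$ with $Ny\Im m_t(E+\I y)=N^{3\gamma}$. Let $\mathcal C$ go up from $E_t-c_0/2$ to height $c_0/2$, across, and down to $z=E+\I y$. By \eqref{e:crude} it starts a fixed distance below the spectrum. We use Pleijel's formula
\[
\frac{\#\{n:\lambda_n\le E\}}M=\frac1\pi\Im\int_{\mathcal C}m_t^N-\frac y\pi\Re m_t^N(z)+O\big(y\Im m_t^N(z)\big).
\]
It follows by summing $\one_{x\le0}=\frac12-\frac1\pi\big(\arctan x+\frac x{1+x^2}\big)+O\big(\frac1{1+x^2}\big)$ over $x=(\lambda_n-E)/y$. By Cauchy's theorem and \eqref{e:sqrt}, the same formula holds for $m_t$, with $\frac1\pi\int_{E_t}^E\Im m_t$ on the left.

Lemma~\ref{l:local} applies on all of $\mathcal C$, except on the first leg below height $CN^{\gamma-1/2}$. There $m_t^N-m_t$ is Lipschitz, so that piece contributes $O_\prec(N^{2\gamma-1})$. As $\gamma$ is arbitrary,
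\[
\frac{\#\{n:\lambda_n\le E\}}M=\frac1\pi\int_{E_t}^E\Im m_t+O_\prec(N^{-1}).
\]
By \eqref{e:sqrt} the main term is $\frac{2A_t}{3\pi}(E-E_t)^{3/2}(1+O(E-E_t))$. Inverting proves the lemma.
\end{proof}

\subsection{The gaps: proof of (a)}

For $B=0$ the function $\alpha$ is $\alpha'(t)=\alpha'(1)\sqrt t$; primes will always refer to this case. Choose $\hat t=O(\delta)$ with $\alpha'(T+\hat t)=\alpha(T)$. Then
\begin{equation}\label{e:alpha}
|\alpha(t)-\alpha'(t+\hat t)|\le C(T-t),\qquad T-t_*\le t\le T,
\end{equation}
where $t_*$ is a small constant. On this interval let $s'(t)$ solve \eqref{e:sde} with the same Brownian motions as $s(t)$, starting from the singular values of an independent copy of $W_{T-t_*+\hat t}$. Then $s'(t)$ is distributed as the singular value process of $W_{t+\hat t}$. Put
\[
x_k=s_k-e(t),\qquad x_k'=s_k'-\sqrt{(t+\hat t)\lambda_-},\qquad D_k=x_k-x_k'.
\]
The noise cancels, so $D_k$ is continuously differentiable. For a constant $C_0\ge1$ chosen below, define
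\[
\kappa=\kappa(t)=\Big(\frac{T-t}{C_0}+N^{-1/4}\Big)^2,\quad h=\kappa^{7/5},\quad k_0=\lceil N^{1/5}\rceil,\quad k_1=N\kappa^{3/2}\ge N^{1/4}.
\]
We claim that, with overwhelming probability,
\begin{equation}\label{e:barrier}
\max_{n\le k_0}|D_n(t)|<h(t),\qquad T-t_*\le t\le T.
\end{equation}

Write $o_*(1)$ for a quantity that is as small as we wish when $t_*$ is small, depending on $C_0$, and $N$ is large. Work on the event where \eqref{e:crude} and Lemmas~\ref{l:local} and \ref{l:rigid} hold for both processes, and \eqref{e:wishart} holds for $s'$, with losses $N^{0.01}$. By \eqref{e:alpha},
\begin{equation}\label{e:Dk}
|D_k|\le C\big(C_0\sqrt\kappa\,\kappa_k+\kappa_k^2+N^{-0.99}\kappa_k^{-1/2}\big),\qquad k_0\le k\le c_2N.
\end{equation}
In particular $D_k=o_*(1)h$ for $k_0\le k\le k_1$. For $n\le k_0$ we have $|x_n'|\le CN^{-8/15}=o_*(1)\kappa$ and $-C\delta^{1/4}\le x_n\le CN^{-8/15}$. So \eqref{e:barrier} holds at the initial time, once $\delta$ is small in terms of $C_0$ and $t_*$.

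Suppose that \eqref{e:barrier} first fails at time $t$, with $\pm D_n=h$. Then $x_n=o_*(1)\kappa$ and
\begin{equation}\label{e:touch}
\pm\dot D_n\ge\dot h=-\frac{14}{5C_0}\,\kappa^{9/10}.
\end{equation}
We compare the drift in \eqref{e:sde} with the real part, at $w=e+\I\kappa$, of
\[
U(w)=\frac{1-d}{2w}+\frac1{2M}\sum_k\Big(\frac1{w-s_k}+\frac1{w+s_k}\Big)=\frac{1-d}{2w}-w\,m_t^N(w^2).
\]
By Lemma~\ref{l:local}, \eqref{e:sqrt} and the formula for $\dot E_t$,
\[
\Re U(e+\I\kappa)=\dot e+\frac{3\pi d}4\,\alpha(t)^{-3/2}\sqrt{\kappa/2}+O(\kappa+N^{-0.99}/\kappa).
\]
The terms with $1/w$ and $1/(w+s_k)$ change by $O(\kappa)$ between $w=e+\I\kappa$ and $w=s_n$. The same statements hold for $s'$. Subtract, and use \eqref{e:alpha} and $C_0\kappa+N^{-0.99}/\kappa=o_*(1)\kappa^{9/10}$. The result is
\[
\dot D_n=\frac1{2M}\sum_k\big[f(x_n,x_k)-f(x_n',x_k')\big]+o_*(1)\kappa^{9/10},\qquad f(a,b)=\frac1{a-b}+\frac b{b^2+\kappa^2},
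\]
where $1/(a-b)$ is omitted for $k=n$. We split the sum into three ranges.

\emph{The range $k\le k_1$.} The first part of $f$ contributes $-(D_n-D_k)/[(x_n-x_k)(x_n'-x_k')]$. The denominator is positive and $|D_k|\le h$, so this can only decrease $\pm\dot D_n$. The second part contributes at most
\[
\frac C{N\kappa^2}\sum_{k\le k_1}|D_k|\le\frac{C(k_0+o_*(1)k_1)h}{N\kappa^2}=o_*(1)\kappa^{9/10}.
\]

\emph{The range $k_1<k\le c_2N$.} Here $x_k,x_k'\asymp\kappa_k\ge\kappa$, if $c_2$ is small. Changing the first argument of $f$ gives $-D_n/[(x_k-x_n)(x_k-x_n')]$. These terms decrease $\pm\dot D_n$ by at least
\[
\frac{ch}N\sum_{k_1<k\le c_2N}\kappa_k^{-2}\ge c_3\kappa^{9/10},
\]
where $c_3\le1$ does not depend on $C_0$. For the second argument, $|\partial_bf|\le C\kappa/\kappa_k^3$. By \eqref{e:Dk}, changing it costs at most
\[
C\int_\kappa^1\kappa x^{-5/2}\big(C_0\sqrt\kappa\,x+x^2+N^{-0.99}x^{-1/2}\big)\D x\le C\Big(C_0\kappa+\frac{N^{-0.99}}\kappa\Big)=o_*(1)\kappa^{9/10}.
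\]

\emph{The range $k>c_2N$.} Here $x_k,x_k'\ge c$, so both values of $f$ are $O(\kappa)$.

Altogether $\pm\dot D_n\le-(c_3-o_*(1))\kappa^{9/10}$. With $C_0=6/c_3$ and $t_*$ small, this contradicts \eqref{e:touch}. So \eqref{e:barrier} holds.

At time $T$ it gives $|D_n|\le N^{-7/10}=o(\eta)$ for $n\le k_0$. Part (a) follows from \eqref{e:airy} and \eqref{e:wishart}, with $c_B=e(T)\sqrt{(T+\hat t)/\lambda_-}$. \qed

\subsection{The eigenvectors: proof of (b) and (c)}

We prove the bounds in (b) for arbitrary deterministic unit vectors $a,b$. By invariance of $W_T$ we may then take $B$ diagonal. Fix a small $\gamma>0$ and let $z=E_T+\I N^\gamma\eta$. By Lemma~\ref{l:local} and \eqref{e:sqrt}, $m_T^N(z)=m_T(E_T)+O_\prec(N^{\gamma-1/3})$.

Let $\widehat G$ be the matrix \eqref{e:G} for $X$ with row $n$ and column $n$ removed. By interlacing, the traces of its two diagonal blocks, divided by $M$, are $zm_T^N-(1-d)$ and $m_T^N$, up to $O(N^{-1/3})$. By \eqref{e:G},
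\[
\|\widehat G\|_{\mathrm F}^2\le CN+CN(\Im m_T^N(z)+N^{-1/3})/\Im z\prec N^{4/3}.
\]
Apart from $X_{nn}$, the removed entries are centered Gaussians independent of $\widehat G$. We apply Schur's formula and concentration of Gaussian quadratic forms. The $2\times2$ block of $G(z)$ belonging to row $n$ and column $n$ is the inverse of
\[
\begin{pmatrix}-a_1&b_n\\b_n&a_2\end{pmatrix}+O_\prec(N^{\gamma-1/3}),\qquad a_1=1+Tm_T(E_T),\quad a_2=T(1-d)-E_Ta_1.
\]
Up to $O(\delta)$, we have $a_1=1/(1-\sqrt d)$ and $a_2=T(\sqrt d-d)$. Both are positive. The displayed real symmetric matrix therefore has no eigenvalue in $(-a_1,a_2)$, however large $b_n$ is. For the rows $n>N$ the same argument gives the $1\times1$ matrix $-a_1$. Hence, for every coordinate vector $a$,
\[
|G_{aa}(z)|\prec1,\qquad\Im G_{aa}(z)\prec N^{\gamma-1/3}.
\]

By (a) and \eqref{e:zeta}, $|z-\zeta|\prec N^\gamma\eta$, and so $|\lambda_n-z|\prec N^\gamma|\lambda_n-\zeta|$ for all $n$. Then \eqref{e:G} gives
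\[
K_{aa}+|G_{aa}(\zeta)-G_{aa}(z)|\prec N^\gamma\Im G_{aa}(z).
\]
Since $\gamma$ is arbitrary, the positive semidefinite matrices $G(\zeta)+Q$ and $N^{1/3}K$ have all diagonal entries, and thus all entries, $\prec1$.

Let $A$ be either matrix. Its law is invariant under conjugation by independent random signs $\varsigma_n$, $n\le M$, the same sign being used for row $n$ and column $n$. Split a unit vector $a$ into the corresponding blocks $a_n$. Then $\langle a,Aa\rangle$ has the law of $\sum_{n,k}\varsigma_n\varsigma_k\langle a_n,Aa_k\rangle$. The diagonal part is $\prec\sum\|a_n\|^2=1$. The rest is $\prec1$ by Khintchine's inequality for quadratic forms. Off-diagonal values $\langle a,Ab\rangle$ are bounded by positivity. This proves (b).

For (c), put $x=Xv$. It is Gaussian and independent of the restriction of $X$ to $v^\perp$. Let $\sqrt{\mu_n}$ and $y_n$ be the singular values and left singular vectors of that restriction, in increasing order. The function $R(z)=\sum_nw_n/(\lambda_n-z)$ satisfies
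\[
\frac1{R(z)}=\|x\|^2-z-\sum_n\frac{\mu_n|\langle y_n,x\rangle|^2}{\mu_n-z}.
\]
Almost surely $\mu_n$ is the zero of $R$ in $(\lambda_n,\lambda_{n+1})$, and $1/\partial_zR(\mu_n)=\mu_n|\langle y_n,x\rangle|^2$. Fix $n$. Given the restriction, $\langle y_n,x\rangle$ is Gaussian with variance $T/M$. So $1/\partial_zR(\mu_n)\ge N^{-1-\gamma/2}$ with probability tending to one.

Let $R_n=\sum_{l\ne n}w_l/(\lambda_l-\mu_n)$, which equals $w_n/(\mu_n-\lambda_n)$. Keeping one term of $\partial_zR$ gives $\partial_zR(\mu_n)\ge R_n^2/w_n$. By Jensen's inequality $\sum_lw_l/\lambda_l\ge\|x\|^{-2}$, so
\[
R_n\ge\frac1{\|x\|^2}-\sum_{l\le n}\frac{w_l}{\lambda_l}-\sum_{l<n}\frac{w_l}{\lambda_n-\lambda_{n-1}}.
\]
With probability tending to one, both sums are at most $N^{-1/4}$, by (a) and (b), and $\|x\|\le2\log N$. Therefore $w_n\ge R_n^2/\partial_zR(\mu_n)\ge N^{-1-\gamma}$. \qed

\subsection{The upper edge}

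Suppose that $\|B\|^2\le\delta$. The argument is the mirror image of the one above, with the following changes.
\begin{itemize}
\item The bound \eqref{e:crude} becomes $s_N(t)\le\sqrt{t\lambda_+}+C\sqrt\delta$, by the triangle inequality.
\item Now $m_0=-d/\omega+O(\delta)$ near the positive point $t\sqrt d$. There $\Phi_t$ has a nondegenerate local minimum $E_t=t\lambda_++O(\delta)$, and \eqref{e:sqrt} is a series in $\sqrt{z-E_t}$.
\item In Lemma~\ref{l:local}, $z_r=r\lambda_++\sqrt d\,(t-r)^2/t+O(\sqrt{c_0}+\delta)$. In Lemma~\ref{l:rigid} the path starts above the spectrum.
\item In the coupling we put $x_k=e-s_{N+1-k}$. The equation for $\dot D_n$ is unchanged.
\item In (b), up to $O(\delta)$, $a_1=1/(1+\sqrt d)$ and $a_2=-T(\sqrt d+d)$. The $2\times2$ matrix has a bounded inverse because $b_n^2\le\delta$. The positive semidefinite matrices are $-G(\zeta)-Q$ and $N^{1/3}K$.
\item In (c), the terms from the eigenvalues below the zero of $R$ give $|R_n|\ge1/\lambda_N-o(1)$.
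\end{itemize}
This completes the proof of Proposition~\ref{p:gauss}.

\end{document}
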